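# More friends, fewer buyers? Profit and welfare in denser referral networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Carroni, Pin and Righi (2017) give a sufficient condition under which a monopolist running a referral program gains from a denser network while welfare falls. We ask when that condition can be dropped. Under their congestion formula, with prices held at 1/2, every profitable program admits such a move if those prices are in fact optimal in the original network. The same holds if the bonus is at least 1/4, and this bound is sharp. When congestion is computed so that bonuses received equal bonuses paid, every profitable program admits such a move, even if prices are re-optimized. For that specification, at fixed prices, we determine the closure of the set of attainable profit gains and welfare losses. The supremum of the loss is 3/2 of the bonuses originally paid.

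**JEL classification:** D42, D83, D85.

## 1 Introduction

Banks, storage services and booking platforms commonly pay their customers to recruit new ones. A firm that does so must also choose where the recruiting takes place. It can rely on face-to-face contacts, or add online channels in which everybody has more friends. More links let news travel further, so one might expect that a denser network which pays the firm also serves society. However, the firm resets its bonus after the move. If a smaller audience becomes much cheaper to reach, it may settle for that audience.

Carroni, Pin and Righi (2017), henceforth CPR, model this choice. Informed consumers can tell all their friends about a product at a lump-sum cost, and those who inform the same buyer share one bonus. CPR's result for general degree distributions is their Proposition 7, in which both prices are held at the monopoly level 1/2. It states that some denser network raises profit and lowers welfare, provided that out-degrees are bounded and

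$$\delta<2b^*.$$

Here $b^*$ is the optimal bonus and $\delta$ is the share of uninformed consumers that the program misses. The proposition is silent when the bonus is small relative to this share, and it does not measure the loss.

We extend this result in three directions. Throughout, the referral program is assumed to be profitable in the original network.

First, we keep CPR's formulas and fixed prices. CPR justify these prices by assuming that they solve the monopolist's problem. We show that, whenever this is true in the original network, both hypotheses of their proposition can be removed. Moreover, no informed consumer needs more than one additional link. The same conclusion holds whenever $b^*\ge 1/4$, whether or not the fixed prices are optimal. For every smaller bonus we give a network in which it fails.

Second, we consider how congestion is measured. CPR treat the recipient of a message as a randomly drawn uninformed consumer, although a link is more likely to end at a consumer with many links. Weighting recipients by their links makes the bonuses that consumers expect equal to those the firm pays. With this weighting the misalignment needs no further hypothesis. At fixed prices, the attainable pairs of profit gain and welfare loss are dense in an explicit triangle. Diffusion can fall to nearly $1-2b^*$ times its original level, and no further.

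Third, with the same weighting, we let the monopolist choose prices freely in both networks. Again, every profitable program admits a denser network that raises profit and lowers welfare.

Section 2 reviews earlier work and Section 3 presents the model. Section 4 states the results and their limits, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Related literature

The design of referral rewards has been studied by Biyalogorsky et al. (2001), Lobel et al. (2017) and Kamada and Öry (2020). Campbell (2013) analyzes pricing when word of mouth is spontaneous. Leduc et al. (2017) compare referrals with intertemporal price discrimination and examine how profit varies with the degree distribution. In a model of platform competition with consumption externalities, Li et al. (2026) find that density benefits consumers but may reduce profits. Our concern is the opposite conflict.

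The closest work is CPR. We take from it the model, the question, and the idea that very connected informed consumers ("super-hubs") can tempt the seller into a cheaper and smaller campaign. Its journal version, Carroni et al. (2020), adds private communication and simplifies the informed side of the market. Proposition 5 covers the public-communication model of that version. To our knowledge, neither version gives an unconditional misalignment result or the exact size of the loss.

Weighting a neighbor's degree by links is standard (Feld 1991; Newman et al. 2001; Galeotti et al. 2010). Describing all the payoff pairs that a change in a monopolist's environment can produce follows Bergemann et al. (2015). Shaping a distribution to steer the seller's choice is in the spirit of Condorelli and Szentes (2020). Here the additional constraint is that links can only be added. Our proofs do not rely on results from these papers.

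## 3 Model

There is a unit mass of consumers, with independent valuations uniform on $[0,1]$. A fraction $1-\beta$ know the product (*senders*) and a fraction $\beta\in(0,1)$ do not (*receivers*). A *network* is a pair $(f,g)$ of distributions on the positive integers, giving senders' out-degrees and receivers' in-degrees. Their supports may be unbounded. Their means are finite and satisfy

$$(1-\beta)\mu_f=\beta\mu_g. \tag{1}$$

The monopolist charges $p_1\in[0,1/2]$ to senders and $p_2\in[0,1/2]$ to receivers. A sender who buys can inform all his neighbors at cost $c>0$. For each receiver who buys, a bonus $b$ is split equally among those who informed him.

Let $q=1-p_1$, and let $\rho$ be the share of buying senders' links that carry a message. A link is then active with probability $L=q\rho$. *Diffusion*, the share of receivers reached, is

$$\Gamma(L)=1-\sum_k g(k)(1-L)^k. \tag{2}$$

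This function is increasing, concave and continuously differentiable, with $\Gamma(L)\ge L$ and $\Gamma'\le\mu_g$. It is strictly concave unless $g(1)=1$.

**Congestion.** A message to a buyer of in-degree $k$ earns an expected share of the bonus equal to

$$w_k(L)=\frac{1-(1-L)^k}{kL}=\frac1k\sum_{i=0}^{k-1}(1-L)^i. \tag{3}$$

A link is therefore worth $b(1-p_2)\psi(L)$, where $\psi$ is an average of the $w_k$. We consider two averages:

$$\psi_{\rm node}(L)=\sum_k g(k)w_k(L),\qquad \psi_{\rm link}(L)=\sum_k\frac{kg(k)}{\mu_g}w_k(L)=\frac{\Gamma(L)}{\mu_gL}. \tag{4}$$

*Node weights* give CPR's formula. *Link weights* use the degree distribution at the end of a random link. The two coincide when in-degrees are homogeneous. In total, senders expect $\beta\mu_gL\,b(1-p_2)\psi(L)$ and the monopolist pays $\beta b(1-p_2)\Gamma(L)$. These amounts agree exactly when $\psi=\psi_{\rm link}$.

**The monopolist's problem.** Senders with more links are the first to communicate. Define

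$$r_k=\frac1{\mu_f}\sum_{j\ge k}jf(j),\qquad \Lambda(\rho)=\max\{k:r_k\ge\rho\}.$$

The threshold degree $\Lambda$ equals $k$ on $(r_{k+1},r_k]$, so it is nonincreasing and left-continuous. As in CPR, the monopolist chooses $\rho$ and pays the least bonus that supports it, namely $b=c/[(1-p_2)\Lambda(\rho)\psi(L)]$. Her *bonus bill* is

$$T=\frac{\beta c\,\Gamma(L)}{\Lambda(\rho)\psi(L)}, \tag{5}$$

with $T=0$ if $\rho=0$. The bill does not depend on $p_2$, so $p_2=1/2$ is optimal. Writing $V(q)=(1-\beta)q(1-q)$, profit and welfare are

$$\pi(q,\rho)=V(q)+\frac\beta4\Gamma(L)-T,\qquad W=(1-\beta)\Big(q-\frac{q^2}2\Big)+\frac{3\beta}8\Gamma(L). \tag{6}$$

Following CPR, welfare is gross of communication costs.

Prices are *fixed* if $q=1/2$, as in CPR's comparative statics, and *endogenous* if $q$ is chosen in $[1/2,1]$. In both cases $\pi$ is upper semicontinuous, so an optimum exists. We fix any optimum of the original, or *real*, network and mark its quantities with a star. We write $\gamma^*=\Gamma(L^*)$ and $\delta=1-\gamma^*$.

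The program is *profitable* if $\pi^*>(1-\beta)/4$, which implies $\rho^*>0$ and $b^*<1/2$. Otherwise $(q,\rho)=(1/2,0)$ is optimal. That choice already gives the lowest possible welfare, so there is nothing to lose.

### 3.1 Misalignment of incentives

**Definition 1.** A *virtual network* is a network $(\hat f,\hat g)$, with the same $\beta$ and $c$, such that $\hat f$ and $\hat g$ first-order stochastically dominate $f$ and $g$. That is, $\sum_{j\ge k}\hat f(j)\ge\sum_{j\ge k}f(j)$ for all $k$, and likewise for $\hat g$. It is *harmful* if each of its optima has profit above $\pi^*$ and welfare below $W^*$.

Hats refer to the virtual network. At one of its optima, let $G=\hat\pi-\pi^*$ be the profit gain and $D=W^*-\hat W$ the welfare loss.

**Proposition 1.** *Let prices be fixed and the program be profitable. Under either weighting, $G>0$ implies*

$$G+\tfrac23D<T^*. \tag{7}$$

*In particular, $D<\frac32T^*$, and diffusion stays above $(1-2b^*)\gamma^*$.*

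*Proof.* At $q=1/2$, (6) gives $W=\frac32(\pi+T)$, so $G+\frac23D=T^*-\hat T$. If $G>0$, referrals are used in the virtual network and $\hat T>0$. The last claim follows from $T^*=\beta b^*\gamma^*/2$. ∎

Thus a move that raises profit by at least the old bonus bill also raises welfare. The next section studies smaller gains.

## 4 Moving virtual

### 4.1 Fixed prices

**Node weights.** We begin with CPR's own specification. Let $k^*=\Lambda(\rho^*)$ and define

$$\sigma=1-\frac{r_{k^*+1}}{\rho^*},\qquad s=\sigma\,\frac{1-\rho^*}{1-\rho^*/2},\qquad \eta=\frac{L^*\Gamma'(L^*)}{\Gamma(L^*)}.$$

Here $\sigma\in(0,1]$ is the share of messages that come from senders at the threshold, and $\eta\le1$ is the elasticity of diffusion. Note that $0\le s<1$.

**Proposition 2.** *Assume node weights, fixed prices and a profitable program. If*

$$s\,\eta\,(1-2b^*)<2b^*, \tag{8}$$

*there is a harmful virtual network in which no sender gains more than one link. Condition (8) holds in each of the following cases:*

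1. *$p_1=1/2$ remains optimal in the real network when prices are endogenous;*
2. *only some of the buying senders at the threshold communicate ($\rho^*<r_{k^*}$), or all buying senders do ($\rho^*=1$);*
3. *$b^*\ge1/4$;*
4. *the inequality*
$$\sigma\lambda\,\frac{\delta}{1-\delta}<\frac{2b^*}{1-2b^*}$$
*holds with $\lambda=\ln(1/\delta)$, or it holds with $\lambda=1$ and $g$ is nonincreasing.*

*Proof.* See Appendix B.1.

The construction gives one more link to some of the senders at the threshold, and directs the new links to a small group of receivers. The monopolist can then raise the threshold by one and reach almost the old audience with a lower bonus. She could instead keep the old threshold and reach slightly more people. Under (8) the saving is worth more than the extra sales.

Case 1 is what CPR's Assumption 1 asserts. When that assumption is true of the real network, their Proposition 7 therefore holds without any restriction on $\delta$, on $b^*$ or on the largest degree. The assumption need not hold exactly. If $M=\partial\pi(1/2,\rho^*)/\partial q$ is the marginal gain from a first-period discount, the proof shows that $s(1+M/(2T^*))<1$ is enough.

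Cases 2–4 apply also when the prices are merely imposed. CPR's inequality $\delta<2b^*$ is the one in case 4 with $\sigma\lambda$ replaced by 1. It therefore implies (8) when $\delta\ge1/e$, when $\sigma\le1/\ln(1/\delta)$, or when $g$ is nonincreasing, as in scale-free networks. It is not claimed to imply (8) in every remaining network, and there we neither use nor reprove their statement.

When the prices are imposed, some condition is necessary.

**Proposition 3.** *Assume node weights and fixed prices. For every $b\in(0,1/4)$ there are $\beta$, $c$ and a network with bounded degrees such that the program is profitable, the optimum is unique and has $b^*=b$, and no optimum of any virtual network has both $G>0$ and $D>0$.*

*Proof.* See Appendix B.2.

The bound 1/4 in case 3 is thus exact. Letting $b$ approach 1/4 also shows that the right side of (8) cannot be multiplied by any constant greater than one.

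**Link weights.** With link weights these exceptions disappear, and Proposition 1 has a converse.

**Proposition 4.** *Assume link weights, fixed prices and a profitable program. Let $G_0,D_0>0$ satisfy $G_0+\frac23D_0<T^*$. For every $\varepsilon>0$ there is a harmful virtual network all of whose optima satisfy $|G-G_0|<\varepsilon$ and $|D-D_0|<\varepsilon$. Hence the pairs $(G,D)$ produced by harmful virtual networks have closure*

$$\{(G,D):\ G\ge0,\ D\ge0,\ G+\tfrac23D\le T^*\}.$$

*Over these networks, the supremum of the welfare loss is $\frac32T^*$ and the infimum of diffusion is $(1-2b^*)\gamma^*$.*

*Proof.* See Appendix B.3.

With link weights, the cost of activating a given share of links depends on the threshold degree relative to the mean degree. Adding links can raise this ratio for some senders and lower it for others. A small campaign can thus be made cheaper without making any larger one more attractive. The degree distributions affect the triangle only through the bonus bill.

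Counting communication costs does not remove the loss. Senders' participation implies that these costs are at most $T^*$ in the real network. The loss in net welfare is therefore at least $D-T^*$, which can be brought arbitrarily close to $T^*/2$.

**Super-hubs.** In two further settings the largest loss is approached by CPR's device of creating super-hubs. One is the public-communication model of Carroni et al. (2020). There, all senders value the good at 1 and buy it at that price. The seller chooses an integer cutoff $k$, and $L=\sum_{j\ge k}f(j)$. The bill is $T=\beta c\Gamma(L)/(k\psi_{\rm node}(L))$, profit is $1-\beta+\beta\Gamma(L)/4-T$, and gross welfare is $1-\beta+3\beta\Gamma(L)/8$. The program is profitable if profit exceeds $1-\beta$.

**Proposition 5.** *For a profitable program, the supremum of the welfare loss over harmful virtual networks equals $\frac32T^*$ also (i) under node weights and fixed prices, if out-degrees are homogeneous, and (ii) in the model just described, for every network.*

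*Proof.* See Appendix B.4.

For example, let everybody have one link, so that $\beta=1/2$, and let $c=0.1$. In the model of Section 3 with fixed prices, $b^*=0.2$ and $\delta=0.5$, so CPR's inequality fails. Under either weighting, a profitable move can cut diffusion from $0.5$ to nearly $0.3$.

### 4.2 Endogenous prices

Cheaper communication makes each buying sender more valuable. The monopolist may respond by lowering $p_1$, which raises both first-period surplus and diffusion. This response could overturn a welfare comparison made at fixed prices. With link weights, there is always a virtual network in which it does not.

**Proposition 6.** *Assume link weights and endogenous prices in both networks. Every profitable program admits a harmful virtual network. It can be chosen so that all its optimal first-period prices are arbitrarily close to $p_1^*$.*

*Proof.* See Appendix B.5.

The construction gives a small group of receivers so many links that almost any campaign reaches them. This weakens the incentive to attract senders by a discount, while cheaper bonuses strengthen it. We balance the two effects so that the price is asymptotically unchanged. What remains is a lower bill and a smaller audience.

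## 5 Conclusion

A seller's wish to move her referral program to a denser network does not show that the move is socially useful. With link weights, every profitable program admits a move that benefits her and lowers welfare, whether or not prices adjust. With node weights and fixed prices, the same is true whenever those prices are optimal in the real network or the bonus is at least 1/4.

At fixed prices there is a simple test: a profit gain at least as large as the old bonus bill guarantees a welfare gain. With link weights, no lower cutoff does. These results concern the worst denser networks, which may have very large degrees. They do not say how often the conflict arises along a given family of networks.

## Appendix A: Building virtual networks

The first lemma restores (1) after links have been added on the senders' side.

**Lemma 1.** *Given $g$, $\mu\ge\mu_g$ and $\varepsilon>0$, some $\hat g$ with mean $\mu$ dominates $g$ and changes $\Gamma$ and $\psi_{\rm node}$ by at most $\varepsilon$, uniformly in $L$.*

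*Proof.* For large $n$, give $n$ extra links to a random fraction $(\mu-\mu_g)/n\le\varepsilon$ of the receivers. Both functions are expectations of functions of the degree with values in $[0,1]$. ∎

The rest of this appendix uses link weights. Put $\kappa=(1-\beta)c$ and $h_f=\mu_f/\Lambda$. By (1), (4) and (5),

$$\pi(q,\rho)=V(q)+\frac\beta4\Gamma(q\rho)-\kappa q\rho\,h_f(\rho). \tag{9}$$

The function $h_f$ is positive, nondecreasing and left-continuous, and $\int_0^1h_f=\sum_kf(k)=1$. Every such profile can be approximated by adding links.

**Lemma 2.** *Let $\tilde h:(0,1]\to[0,\infty)$ be nondecreasing and left-continuous, with integral 1. There are distributions $f_n$ dominating $f$, with finite means $\mu_n\to\infty$, such that $\sup_\rho\rho\,|h_{f_n}(\rho)-\tilde h(\rho)|\to0$.*

*Proof.* By approximating $\tilde h$ with $(1-\varepsilon)\tilde h+\varepsilon$ and taking a diagonal sequence, we may assume $0<h_0\le\tilde h\le h_1$. For large $n$, let $K_n(\rho)=\lfloor n/\tilde h(\rho)\rfloor$. This function is nonincreasing and left-continuous, and lies between $\underline k_n=\lfloor n/h_1\rfloor$ and $\bar k_n=\lfloor n/h_0\rfloor$.

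Give $\bar k_n$ extra links to each sender whose degree exceeds $\underline k_n$. These senders have mass $\nu_n\to0$, and their links total

$$\tau_n=\sum_{j>\underline k_n}(j+\bar k_n)f(j)\le\Big(1+\frac{\bar k_n}{\underline k_n}\Big)\sum_{j>\underline k_n}jf(j)\longrightarrow0.$$

By the intermediate value theorem, some $\mu_n>\tau_n$ satisfies

$$\nu_n+\mu_n\int_{\tau_n/\mu_n}^1\frac{d\rho}{K_n(\rho)}=1. \tag{10}$$

Reassign the other senders as follows. Each degree $j\in[\underline k_n,\bar k_n]$ receives mass $\mu_n/j$ times the length of $\{\rho>\tau_n/\mu_n:K_n(\rho)=j\}$. By (10) this defines a distribution $f_n$. Its mean is $\mu_n$, and its threshold function equals $K_n$ on $(\tau_n/\mu_n,1]$. No sender loses links, so $f_n$ dominates $f$.

Equation (10) gives $\mu_n\ge(1-\nu_n)\underline k_n\to\infty$. Since $n/K_n\to\tilde h$ uniformly and $\int\tilde h=1$, it also gives $\mu_n/n\to1$. Thus $h_{f_n}-\tilde h\to0$ uniformly on $(\tau_n/\mu_n,1]$. On the remaining interval both functions are uniformly bounded, and $\rho\le\tau_n/\mu_n\to0$. ∎

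The next lemma reduces the construction of a virtual network to a problem with a constant cost profile. Let $Q$ be $\{1/2\}$ for fixed prices and $[1/2,1]$ for endogenous prices. Write $h=h_f$ and $\Gamma_z(L)=\Gamma(1-z+zL)$.

**Lemma 3.** *Suppose the program is profitable. There are $\alpha_0>0$ and $z_0\in(0,1)$ with the following property. Let $z\in[z_0,1]$, $q^\circ\in Q$, $\rho^\circ\in(0,1)$ and $0\le h^\circ\le h(\rho^\circ)+\alpha_0$. Suppose that*

$$F(q,\rho)=V(q)+\frac\beta4\Gamma_z(q\rho)-\kappa h^\circ q\rho$$

*has the unique maximizer $(q^\circ,\rho^\circ)$ on $Q\times[0,\rho^\circ]$, with value $F^\circ>\pi^*$. Then there is a sequence of virtual networks along which, for any choice of optima, $q\to q^\circ$, profit tends to $F^\circ$, and diffusion tends to $\Gamma_z(q^\circ\rho^\circ)$.*

*Proof.* Choose $\rho_0\in(0,1/2)$ with $(1-\beta)/4+\beta\Gamma(2\rho_0)/4<\pi^*$, and set

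$$\alpha_0=\int_0^{\rho_0}h,\qquad 1-z_0=\min\Big\{\rho_0,\ \frac{2\kappa\rho_0\alpha_0}{\beta\mu_g}\Big\}.$$

For $\rho\le\rho_0$ we have $1-z+zq\rho\le2\rho_0$, and hence

$$V(q)+\frac\beta4\Gamma_z(q\rho)<\pi^*. \tag{11}$$

In particular $\rho^\circ>\rho_0$.

**Step 1: a target profile.** For $\alpha\ge\alpha_0$, define

$$\tilde h(\rho)=\begin{cases}0,&\rho\le\rho_0,\\ \min\{h(\rho)+\alpha,\ h^\circ\},&\rho_0<\rho\le\rho^\circ,\\ h(\rho)+\alpha,&\rho>\rho^\circ.\end{cases}$$

This function is nondecreasing and left-continuous, and $\tilde h(\rho^\circ)=h^\circ$. Its integral is at most 1 when $\alpha=\alpha_0$. The integral is continuous in $\alpha$, and unbounded because $\rho^\circ<1$. Fix $\alpha\ge\alpha_0$ so that it equals 1.

**Step 2: the target problem.** Let

$$\tilde\pi(q,\rho)=V(q)+\frac\beta4\Gamma_z(q\rho)-\kappa q\rho\,\tilde h(\rho).$$

If $\rho\le\rho_0$, then $\tilde\pi<\pi^*$ by (11). If $\rho>\rho_0$ and $\tilde h(\rho)=h(\rho)+\alpha$, then $\Gamma'\le\mu_g$ and $q\ge1/2$ give

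$$\tilde\pi(q,\rho)\le\pi(q,\rho)+\frac\beta4\mu_g(1-z)-\frac{\kappa\rho_0\alpha_0}2\le\pi^*.$$

At all other points, $\rho\le\rho^\circ$ and $\tilde\pi=F$. Also $\tilde\pi(q^\circ,\rho^\circ)=F^\circ$, so $\max\tilde\pi=F^\circ$. Since $F$ is continuous with a unique maximizer on a compact set, every sequence along which $\tilde\pi\to F^\circ$ converges to $(q^\circ,\rho^\circ)$.

**Step 3: realization.** Give each receiver of degree $k$ an additional $n$ links with probability $1-z^k$. The mean in-degree is then at most $\mu_g+n$. Because $\Gamma_z(L)=1-\sum_kg(k)z^k(1-L)^k$, the resulting diffusion function lies between $\Gamma_z(L)-(1-L)^n$ and $\Gamma_z(L)$.

Take $f_n$ from Lemma 2, passing to a subsequence so that $(1-\beta)\mu_n/\beta\ge\mu_g+n$. Restore (1) by Lemma 1 with $\varepsilon=1/n$. By (9), the profit functions of these virtual networks satisfy $\pi_n\le\tilde\pi+o(1)$ uniformly, and $\pi_n(q^\circ,\rho^\circ)\to F^\circ$. Their optimal profits therefore tend to $F^\circ$, and $\tilde\pi\to F^\circ$ along any sequence of optima. By Step 2 these optima converge to $(q^\circ,\rho^\circ)$. Finally, the diffusion functions converge to $\Gamma_z$ uniformly near $q^\circ\rho^\circ>0$. ∎

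## Appendix B: Formal proofs

In B.1 and B.2 we write $a=4c$, $B=2b^*$, $\psi=\psi_{\rm node}$ and

$$u(\rho)=\Gamma(\rho/2),\qquad m_j(\rho)=1-\frac{a}{j\,\psi(\rho/2)},\qquad R(\rho)=u(\rho)\,m_{\Lambda(\rho)}(\rho).$$

At fixed prices, $\pi=(1-\beta+\beta R)/4$, and the maximum of $R$ is $R^*=(1-B)\gamma^*$. By (3), $\psi$ is positive and nonincreasing, $L\psi(L)$ is nondecreasing, and $1-\Gamma\le\psi\le1$. Hence $m_j(\rho)$ is increasing in $j$ and nonincreasing in $\rho$.

### B.1 Proof of Proposition 2

Write $k=k^*$ and $r=r_{k+1}<\rho^*$.

**Step 1: the shift.** Let $\xi^*=(\rho^*-r)/(k+1-\rho^*)$. For $0<\xi<\xi^*$, move mass $\xi\mu_f$ from degree $k$ to degree $k+1$. This is feasible because $k\xi\le\rho^*-r\le kf(k)/\mu_f$. The new share of links held by degrees above $k$ is

$$\rho^\circ=\frac{r+(k+1)\xi}{1+\xi}<\rho^*,$$

and $\rho^\circ\to\rho^*$ as $\xi\to\xi^*$. For $j\le k$ we have $r_j\ge\rho^*$ and $\hat r_j=(r_j+\xi)/(1+\xi)$. Therefore

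$$\hat r_j-r_j\le\frac{(1-\rho^*)\xi^*}{1+\xi^*}=\frac{(1-\rho^*)(\rho^*-r)}{k+1-r}\le\frac{s\rho^*}{k+1}. \tag{12}$$

The last inequality uses $k+1-r\ge(k+1)(1-\rho^*/2)$. Let $\bar R$ be the objective computed with the new threshold function $\hat\Lambda$ and the old $\Gamma$ and $\psi$.

**Step 2: campaigns larger than $\rho^\circ$.** Take $\rho>\rho^\circ$ and $j=\hat\Lambda(\rho)$, so that $j\le k$ and $\rho\le\hat r_j$. If $\rho\le r_j$, then $\Lambda(\rho)\ge j$ and $\bar R(\rho)\le R(\rho)\le R^*$. If $\rho>r_j$, then $m_j(\rho)\le m_j(r_j)\le m_k(\rho^*)=1-B$, so

$$\bar R(\rho)\le u(r_j)m_j(r_j)+(1-B)\,[u(\rho)-u(r_j)].$$

The first term is at most $R(r_j)\le R^*$. By concavity and (12), the bracket is at most $u'(\rho^*)s\rho^*/(k+1)=s\eta\gamma^*/(k+1)$. In both cases,

$$\bar R(\rho)\le R^*+\frac{\gamma^*s\eta(1-B)}{k+1}. \tag{13}$$

**Step 3: the monopolist's choice.** We have $\bar R(\rho^\circ)\ge u(\rho^\circ)m_{k+1}(\rho^\circ)$, and the right side tends to $R^*+\gamma^*B/(k+1)$ as $\xi\to\xi^*$. By (8), we can fix $\xi$ so that $\bar R(\rho^\circ)$ strictly exceeds the right side of (13).

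Now restore (1) by Lemma 1. Since $\psi\ge\psi(1)>0$, we can make $\hat R-\bar R$ and $\hat u-u$ uniformly as small as we wish. Every virtual optimum then has $\rho\le\rho^\circ$, objective above $R^*$, and diffusion at most $\hat u(\rho^\circ)<\gamma^*$. The virtual network is harmful.

**Step 4: the four cases.** Differentiate (6) in $q$ at $(1/2,\rho^*)$. Since $L\psi$ is nondecreasing,

$$M=\frac{\beta\gamma^*}2\Big[\eta(1-B)+B\,\frac{L^*\psi'(L^*)}{\psi(L^*)}\Big]\ge\frac{\beta\gamma^*}2\,[\eta(1-B)-B].$$

As $T^*=\beta\gamma^*B/4$, this gives $\eta(1-B)\le B(1+M/(2T^*))$. So (8) holds whenever $s(1+M/(2T^*))<1$, and in particular whenever $M\le0$.

In case 1, optimality of $q=1/2$ gives $M\le0$. In case 2, if $\rho^*<r_k$, then $\Lambda$ is constant near $\rho^*$ and the first-order condition in $\rho$ gives $M=0$. If $\rho^*=1$, then $s=0$. In case 3, $s\eta<1$ and $1-B\le B$.

For case 4, let $y=1-L^*$. Then $s/y=\sigma(1-2L^*)/(1-L^*)^2\le\sigma$, so

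$$s\eta(1-\delta)=sL^*\Gamma'(L^*)\le\sigma L^*\sum_jj\,g(j)y^j.$$

It suffices to show that $L^*\sum_jjg(j)y^j\le\lambda\delta$. We have $L^*\le-\ln y$ and $\sum_jg(j)y^j=\delta$. Jensen's inequality for $-t\ln t$ then gives the bound with $\lambda=\ln(1/\delta)$. If $g$ is nonincreasing,

$$\sum_jj\,g(j)y^j=\sum_{i\ge0}y^i\sum_{j\ge1}g(j+i)y^j\le\frac{\delta}{L^*},$$

which gives the bound with $\lambda=1$. ∎

### B.2 Proof of Proposition 3

Let $B=2b<1/2$, $K=\lceil1/B\rceil\ge3$ and $c=BK/4$, so that $1\le a<3/2$. Take $g(1)=1$, $f(1)=1-\varepsilon$ and $f(K)=\varepsilon$, and choose $\beta$ to satisfy (1). Then $\Gamma(L)=L$ and $\psi=1$. The objective equals $(1-B)\rho/2$ up to $\rho^*=K\varepsilon/\mu_f$ and is nonpositive beyond it. The optimum is therefore unique and profitable, with bonus $b$ and $\gamma^*=\rho^*/2$.

Take $\varepsilon$ small, and in particular such that $\gamma^*\le1/60$. The constants in $O(\varepsilon)$ below depend only on $b$. Suppose that some virtual network has an optimum $\hat\rho$ with $\hat R(\hat\rho)>R^*$ and $\hat u(\hat\rho)<\gamma^*$. Then $\max\hat R<\gamma^*$. Also $0<\hat\rho<\rho^*$, because $\hat\Gamma(L)\ge L$.

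**Step 1: few links have been added.** If $\hat r_2\ge12\gamma^*$, some $\rho\le\hat r_2$ has $\hat u(\rho)=6\gamma^*\le1/10$. Using $\hat\psi\ge1-\hat\Gamma$, we get

$$\hat R(\rho)\ge6\gamma^*\Big(1-\frac{3/2}{2\cdot9/10}\Big)=\gamma^*,$$

a contradiction. Hence $\hat r_2=O(\varepsilon)$. Since $(1-\hat r_2)\mu_{\hat f}=\hat f(1)\le1$, the mean in-degree $\theta=\mu_{\hat f}/\mu_f$ is $1+O(\varepsilon)$. The bounds $L\le\hat\Gamma(L)\le\theta L$ and $1-\hat\Gamma\le\hat\psi\le1$ now give

$$\hat R(\rho)=\frac\rho2\Big(1-\frac a{\hat\Lambda(\rho)}+O(\varepsilon)\Big)\qquad\text{for }0<\rho\le\hat r_2. \tag{14}$$

**Step 2: the old threshold does better.** Let $j=\hat\Lambda(\hat\rho)$. If $j\le K$, then $\hat R(\hat\rho)\le(1-B)\hat u(\hat\rho)<R^*$. So $j\ge K+1$, and $d=1-K/j\ge1/(K+1)$. By dominance,

$$\mu_{\hat f}\,\hat r_K=K\sum_{i\ge K}\hat f(i)+\sum_{i\ge K}(i-K)\hat f(i)\ge K\varepsilon+d\,\mu_{\hat f}\,\hat r_j.$$

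Thus $\hat r_K\ge\rho^*/\theta+d\hat\rho\ge(1/\theta+d)\hat\rho$. Apply (14) at $\hat r_K$ and at $\hat\rho$, noting that $a/j=B(1-d)$:

$$\hat R(\hat r_K)-\hat R(\hat\rho)\ge\frac{\hat\rho}2\big[(1+d)(1-B)-(1-B+Bd)-O(\varepsilon)\big]=\frac{\hat\rho}2\big[d(1-2B)-O(\varepsilon)\big].$$

This is positive once $\varepsilon$ is below a bound that depends only on $b$, contradicting the optimality of $\hat\rho$. ∎

### B.3 Proof of Proposition 4

Set $\gamma^\circ=\gamma^*-8D_0/(3\beta)$ and $T^\circ=T^*-G_0-\frac23D_0>0$. Then

$$\frac{1-\beta}4+\frac\beta4\gamma^\circ-T^\circ=\pi^*+G_0. \tag{15}$$

Hence $0<\gamma^\circ<\gamma^*$, and there is $\rho^\circ\in(0,\rho^*)$ with $\Gamma(\rho^\circ/2)=\gamma^\circ$. Define $h^\circ>0$ by $\kappa h^\circ\rho^\circ/2=T^\circ$. Since $\pi(1/2,\rho^\circ)\le\pi^*$, equations (9) and (15) give $h^\circ<h(\rho^\circ)$.

The function $h$ is constant on an interval ending at $\rho^*$. Optimality of $\rho^*$ therefore implies $\frac\beta4\Gamma'(L^*)\ge\kappa h(\rho^*)$. For $\rho\le\rho^\circ$, it follows that

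$$\frac\beta4\Gamma'(\rho/2)\ge\kappa h(\rho^*)>\kappa h^\circ.$$

So, with $z=1$, the function $F(1/2,\cdot)$ of Lemma 3 is strictly increasing on $[0,\rho^\circ]$, and its maximum is $\pi^*+G_0$. The lemma gives virtual networks along which $(G,D)\to(G_0,D_0)$ for every choice of optima. Proposition 1 gives the reverse inclusion. ∎

### B.4 Proof of Proposition 5

In both settings $W-\frac32(\pi+T)$ is constant, so the upper bound follows as in Proposition 1. Fix $D_0\in(0,\frac32T^*)$ and choose $L^\circ\in(0,L^*)$ with $\frac{3\beta}8(\gamma^*-\Gamma(L^\circ))=D_0$. Then

$$\frac\beta4\Gamma(L^\circ)>\frac\beta4\gamma^*-T^*>0. \tag{16}$$

In case (i), give $n$ extra links to a group of senders, with its mass chosen so that it ends up holding a share $2L^\circ$ of all links. In case (ii), give $n$ extra links to the most connected fraction $L^\circ$ of senders, splitting a degree class if necessary. Restore (1) by Lemma 1 with $\varepsilon=1/n$.

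Every virtual choice with $L>L^\circ$ was available in the real network with the same $L$ and the same threshold. It therefore earns at most $\pi^*+o(1)$, uniformly. The level $L^\circ$ is now available with a threshold above $n$, so its bill tends to zero.

By (16), for large $n$ every optimum has $L\le L^\circ$ and earns at least $\frac\beta4\Gamma(L^\circ)-o(1)$ from receivers. Its profit exceeds $\pi^*$ and its diffusion tends to $\Gamma(L^\circ)$. The welfare loss thus tends to $D_0$. ∎

### B.5 Proof of Proposition 6

**Step 1: conditions at the real optimum.** Let $h^*=h(\rho^*)$ and

$$S=L^*\Big[\frac\beta4\Gamma'(L^*)-\kappa h^*\Big].$$

Since $h=h^*$ on an interval ending at $\rho^*$, optimality gives $S\ge0$. In particular $\Gamma'(L^*)>0$. If $\Gamma$ is linear, then $S=\pi^*-V(q^*)>0$.

The derivative of $\pi(\cdot,\rho^*)$ at $q^*$ is $V'(q^*)+S/q^*$. The strictly concave function $V(q)+Sq/q^*$ has the same derivative there. It therefore satisfies the same first-order condition, also at an endpoint, and $q^*$ is its unique maximizer on $[1/2,1]$.

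**Step 2: a target with the same price.** For $z<1$ close to 1 and $\bar L<L^*$ close to $L^*$, define

$$L^\circ=\frac{\bar L-1+z}{z},\qquad\rho^\circ=\frac{L^\circ}{q^*},\qquad\kappa h^\circ=\frac\beta4z\,\Gamma'(\bar L)-\frac S{L^\circ}.$$

Then $L^\circ\le\bar L<L^*$ and $\Gamma_z(L^\circ)=\Gamma(\bar L)$. As $(z,\bar L)\to(1,L^*)$, we have $\rho^\circ\to\rho^*$ from below and $h^\circ\to h^*$. Hence, for all such pairs close enough to $(1,L^*)$,

$$z\ge z_0,\qquad0<\rho^\circ<1,\qquad h(\rho^\circ)=h^*,\qquad0<h^\circ<h^*+\alpha_0.$$

The function $H(L)=\frac\beta4\Gamma_z(L)-\kappa h^\circ L$ is concave, with $H'(L^\circ)=S/L^\circ$. For $q\in[1/2,1]$ and $\rho\le\rho^\circ$,

$$\begin{aligned}F(q,\rho)=V(q)+H(q\rho)&\le V(q)+H(L^\circ)+S\Big(\frac{q\rho}{L^\circ}-1\Big)\\&\le V(q)+H(L^\circ)+S\Big(\frac q{q^*}-1\Big)\\&\le V(q^*)+H(L^\circ).\end{aligned}$$

Equality throughout requires $q=q^*$ by Step 1. It also requires $\rho=\rho^\circ$, because either $H$ is strictly concave or $S>0$. So $(q^*,\rho^\circ)$ is the unique maximizer of $F$ on $[1/2,1]\times[0,\rho^\circ]$.

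**Step 3: profit rises and welfare falls.** Substituting the definitions of $h^\circ$ and $S$,

$$F^\circ-\pi^*=\frac\beta4\Big[\Gamma(\bar L)-\Gamma(L^*)+L^*\Gamma'(L^*)-(\bar L-1+z)\Gamma'(\bar L)\Big].$$

Fix $z<1$ close enough to 1 for Step 2. As $\bar L\uparrow L^*$, this expression tends to $\frac\beta4(1-z)\Gamma'(L^*)>0$. Fix $\bar L<L^*$ close enough that it is positive.

Lemma 3 now gives virtual networks along which, for every choice of optima, $q\to q^*$, profit tends to $F^\circ>\pi^*$, and diffusion tends to $\Gamma(\bar L)$. By (6), welfare tends to

$$W^*-\frac{3\beta}8\big[\Gamma(L^*)-\Gamma(\bar L)\big]<W^*.$$

All networks far enough along the sequence are therefore harmful, and their optimal first-period prices are as close to $p_1^*$ as desired. ∎
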